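\documentclass[leqno,11pt]{siamltex}
\usepackage{amsfonts,amsmath,amssymb}
\newcommand{\td}{{\rm d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newtheorem{assum}{Assumption}[section]

\title{Deep Ritz error bounds beyond the Monte Carlo rate for the spectral fractional Laplacian with Barron data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gu and Ng proved that their deep Ritz method for the spectral fractional Laplacian has error $O(M^{-1/2})$ at network width $M$, provided that the unknown extended solution has a Barron factor. We remove the hypothesis on the solution and improve the rate. For every Barron right-hand side, on every bounded Lipschitz domain in $\R^d$ with an efficiently computable description, networks of polylogarithmic depth give an $\mathbb{H}^s$ error $O(M^{-1/2-c/d})$ with $c>0$. On balls and convex polytopes, $c$ depends only on $s$, and the depth and the volume-normalized constant are polynomial in $d$ and the number of facets. Networks with $M$ nonzero parameters suffice, and for such networks the gain in the exponent cannot exceed $5/d$. We also show that the earlier hypothesis admits only the zero solution when $s<1/2$, and that two-layer networks suffer from the curse of dimensionality without it.
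\end{abstract}

\begin{keywords}
Ritz method; Fractional Laplacian; Barron space; Curse of dimensionality; Killed Brownian motion
\end{keywords}
\begin{AMS}
65N15; 68T07; 41A25; 65C05
\end{AMS}

\section{Introduction}
The spectral fractional Laplacian is a standard model of anomalous diffusion in a confined region. This paper asks how accurately the deep Ritz method solves the associated Dirichlet problem in high dimensions, when assumptions are placed only on the data.

Let $0<s<1$ and let $\Omega$ be a bounded Lipschitz domain, scaled so that $\Omega\subset(-1,1)^d$. We consider
\begin{equation}\label{frac}
(-\Delta)^sU=f\quad\text{in }\Omega,\qquad U=0\quad\text{on }\partial\Omega,
\end{equation}
where $(-\Delta)^s$ multiplies the $n$-th orthonormal Dirichlet eigenfunction $\phi_n$ by $\lambda_n^s$. Put $\alpha=1-2s$ and $d_s=2^{1-2s}\Gamma(1-s)/\Gamma(s)$. By the Caffarelli--Silvestre extension \cite{CS,ST,NOS}, $U=u(\cdot,0)$, where
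\begin{equation}\label{ext}
\begin{cases}
\nabla\cdot(y^\alpha\nabla u)=0&\text{in }\mathcal D:=\Omega\times(0,\infty),\\
-\lim_{y\to0}y^\alpha u_y=d_sf&\text{in }\Omega,\\
u=0&\text{on }\partial\Omega\times[0,\infty).
\end{cases}
\end{equation}

Mesh-based methods for \eqref{ext}, such as \cite{NOS}, have a cost exponential in $d$. Gu and Ng \cite{GN} instead minimize the energy of \eqref{ext} over neural networks multiplied by a function $h$ that vanishes on $\partial\Omega$. Their main theorem assumes that
\begin{equation}\label{hyp}
u(x,y)=v(x,y)h(x)e^{-\gamma_0y},\qquad v\in\mathcal B,\quad h\in H_0^1(\Omega),\quad\gamma_0>0,
\end{equation}
where $\mathcal B$ is the Barron space. It bounds the $\mathbb H^s$ error for two-layer networks of width $M$ by $CM^{-1/2}\|v\|_{\mathcal B}$. Apart from an example with $s=1/2$, no condition on $f$ is given that implies \eqref{hyp}.

Later work derives Barron regularity from the data where Fourier analysis is available, for example for second-order equations on cubes \cite{LLW,CH} and for fractional parabolic equations \cite{Choi}. Boundaries can destroy this regularity, as shown by Wojtowytsch \cite{Woj}, who also obtains deep Ritz estimates on planar rectangles. For more general domains, the closest results emulate the walk on spheres \cite{Mul} by deep networks. This approach is due to Grohs and Herrmann \cite{GH}. Beznea et al.\ \cite{Bez} reach uniform accuracy $\varepsilon$ for the Poisson equation on convex domains with size $\varepsilon^{-2}$, up to logarithms and powers of $d$. Drift and killing are treated in \cite{KK}, and the integral fractional Laplacian in \cite{Val}. These constructions approximate function values, whereas the Ritz method needs an approximation of the gradient that satisfies the boundary condition.

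In this paper we construct such an approximation in the network class of \cite{GN}. For every $f\in\mathcal B$, the Ritz solution $\hat u$ then satisfies
\begin{equation}\label{intro}
\|\hat u(\cdot,0)-U\|_{\mathbb H^s}\le Q^p|\Omega|^{1/2}\|f\|_{\mathcal B}\,M^{-\frac12-\frac{\min\{\beta,2s\}}{12(d+1)}}
\end{equation}
as soon as the depth is at least $Q^p$. Here $\beta$ is a boundary H\"older exponent, equal to $1$ on convex domains. The number $Q$ is the sum of $d$, $\log M$, $1/(s(1-s))$ and constants describing $\Omega$ and $h$. The exponent $p$ is independent of these quantities.

The proof combines several classical Monte Carlo devices. Likelihood ratios \cite{Gly} give estimators that are smooth in $x$. Splitting of paths \cite{KH} reduces their variance near $\partial\Omega$. In the interior, an interpolant serves as a control variate, as in parametric integration \cite{HS}; this plays the role of Makovoz's refinement \cite{Mak} of Barron's sampling argument \cite{Bar}. Our contribution is a combination of these devices whose variance is small in the weighted energy norm, up to the boundary and with polynomial dependence on $d$.

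The main results are the following.
\begin{itemize}
\item The bound \eqref{intro}, which is $o(M^{-1/2})$ and assumes nothing about the solution (Theorem \ref{main}).
\item Two limitations of the two-layer theory: \eqref{hyp} forces $f=0$ when $s<1/2$, and the two-layer error order is at most $7/(d-1)$ for $f=1$ on the ball (Proposition \ref{vac} and Theorem \ref{shallow}).
\item A lower bound showing that a gain of order $1/d$ is the best possible with $M$ nonzero parameters and polylogarithmic depth (Proposition \ref{entropy}).
\end{itemize}

Section 2 collects facts about the energy and the heat semigroup. Section 3 constructs the approximating network. Section 4 contains the error estimate and the negative results, and Section 5 concludes.

\section{Minimization of Energy Functional}
\subsection{The space of weak solutions}
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\|U\|_{\mathbb H^s}^2=\sum_n\lambda_n^s(U,\phi_n)^2$. Note that $\lambda_1\ge\pi^2/4>2$. Let $\mathcal H$ consist of the functions $w$ with $w,\nabla w\in L^2(\mathcal D,y^\alpha)$ that vanish on the lateral boundary. Set
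\[
\|w\|_{\mathcal H}^2=\int_{\mathcal D}y^\alpha|\nabla w|^2,\qquad
\mathcal I[w]=\tfrac12\|w\|_{\mathcal H}^2-d_s(f,w(\cdot,0)).
\]
The solution $u$ minimizes $\mathcal I$ over $\mathcal H$, and for all $w\in\mathcal H$,
\begin{equation}\label{energy}
\mathcal I[w]-\mathcal I[u]=\tfrac12\|w-u\|_{\mathcal H}^2,\qquad
d_s\|w(\cdot,0)\|_{\mathbb H^s}^2\le\|w\|_{\mathcal H}^2 .
\end{equation}
The inequality holds because the extension of a given trace has the least energy and attains equality; see \cite{NOS}.

\subsection{The heat semigroup}
Let $P_t$ be the Dirichlet heat semigroup of $\Omega$. The formula of Stinga and Torrea \cite[Theorem 1.1]{ST} reads
\begin{equation}\label{rep}
u=\frac1{\Gamma(s)}\int_0^\infty T_tP_tf\,\frac{\td t}t,\qquad (T_tw)(x,y):=t^se^{-y^2/4t}w(x).
\end{equation}
Put $\|w\|_t^2=\|w\|^2+t\|\nabla w\|^2$. Integration in $y$ and the spectral theorem give, respectively,
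\begin{equation}\label{Tt}
\|T_tw\|_{\mathcal H}^2\le\Gamma(1-s)\,t^s\|w\|_t^2,\qquad\|P_tf\|_t\le e^{-t}\|f\|.
\end{equation}

Let $B$ be Brownian motion with generator $\Delta$, and let $\tau$ be its exit time from $\Omega$. Then $P_tf(x)=\E_x[f(B_t);\tau>t]$. The maximal inequality, applied to each coordinate, gives
\begin{equation}\label{max}
\PP\Big(\sup_{t'\le t}|B_{t'}-B_0|>\sqrt{\lambda t}\Big)\le2d\,e^{-\lambda/4d}.
\end{equation}
Write $\delta(x)={\rm dist}(x,\R^d\setminus\Omega)\le1$.

\begin{lemma}\label{decay}
There are $A\ge1$ and $\beta\in(0,1]$, depending only on $\Omega$, such that
\begin{equation}\label{holder}
P_t1(x)\le\tfrac12\big(A\delta(x)/\sqrt t\,\big)^\beta,\qquad x\in\Omega,\ t>0.
\end{equation}
If $\Omega$ is convex, one can take $A=2$ and $\beta=1$.
\end{lemma}

\begin{proof}
For convex $\Omega$, comparison with a supporting half-space gives $P_t1\le\delta/\sqrt{\pi t}$.

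In general, let $x_0$ be a boundary point nearest to $x$. The uniform exterior cone condition yields $a_0,C>0$ and $\beta\in(0,1/2]$ with the following property \cite[Lemma 3.11]{MP}: for $\delta(x)\le a\le a_0$, the motion leaves the ball of radius $a$ about $x_0$ before time $\tau$ with probability at most $C(\delta(x)/a)^{2\beta}$. It stays in that ball until time $t$ with probability at most $a^2/t$. If $\delta(x)\le\sqrt t\le a_0$, the choice $a^2=\delta(x)\sqrt t$ gives \eqref{holder} for large $A$. The case $\sqrt t<\delta(x)$ is trivial for large $A$. For $t>a_0^2$, use $P_t1\le\|P_{t-a_0^2}1\|_\infty P_{a_0^2}1$ and the exponential decay of the first factor.
\end{proof}

\begin{lemma}\label{occ}
For $a>0$, $t>0$ and integers $b,k\ge1$,
\begin{gather}
\int_{\Omega\cap\{\delta\le a\}}P_t1\,\td x\le\frac{2A^2a^2}t|\Omega|,\label{layer}\\
\PP_x(\mathcal A_b\ge16A^2bk)\le2^{-k},\qquad\mathcal A_b:=\int_0^\tau\frac{1_{\{\delta(B_{t'})>2^{-b}\}}}{\delta(B_{t'})^2}\,\td t'.\label{clock}
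\end{gather}
\end{lemma}

\begin{proof}
Let $O(x)$ be the expected time spent in $\{\delta\le a\}$ before $\tau$; it is a bounded function. After entering this set, the motion survives a further time $A^2a^2$ with probability at most $1/2$. Hence $\sup O\le A^2a^2+\frac12\sup O$, so $O\le2A^2a^2$. Since $P_t$ is symmetric and $P_t1$ decreases in $t$, the left side of \eqref{layer} is at most $t^{-1}\int_\Omega O$.

Summing over the layers $2^{-i-1}<\delta\le2^{-i}$ gives $\E_x\mathcal A_b\le8A^2b$. Markov's inequality proves \eqref{clock} for $k=1$, and the strong Markov property gives the general case.
\end{proof}

\section{Neural Network Approximation}
\subsection{The approximate class and the data}
Let $\sigma(t)=\max\{t,0\}$. Let $\mathcal F_{L,M}$ be the set of fully connected ReLU networks on $\R^{d+1}$ with $L-1$ hidden layers of width $M$, so that $L=2$ gives two-layer networks. The class introduced in \cite{GN} is
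\[
\mathcal N_{L,M,h}=\big\{\hat\phi'he^{-\gamma'y}+y^{1-\alpha}\hat\phi''he^{-\gamma''y}:\ \hat\phi',\hat\phi''\in\mathcal F_{L,M},\ \gamma',\gamma''>0\big\}.
\]
It increases with $L$ and $M$, and is unchanged when $h$ is multiplied by a nonzero constant. The Barron norm is defined by
\[
\|f\|_{\mathcal B}^2=\inf\big\{\E[a^2(|\omega|+|\omega_0|)^2]:\ f(x)=\E[a\sigma(\omega\cdot x+\omega_0)]\text{ on }\Omega\big\},
\]
and $\mathcal B$ is the space on which it is finite.

A network of moderate size needs a description of the domain of moderate size. We express this with Boolean circuits, built from constants, NOT gates and two-input AND gates, and acting on binary fixed-point numbers. Arithmetic, comparisons, square roots and exponentials with $b$-bit inputs and outputs have circuits of size polynomial in $b$. A \emph{random circuit} is a probability distribution on finitely many circuits.

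\begin{assum}\label{geo}
There are $S,q\ge1$ with the following properties.
\begin{itemize}
\item[(i)] $h\in C^2(\Omega)\cap C(\overline\Omega)$ vanishes on $\partial\Omega$. In $\Omega$ we have $0<h\le1$, $|\nabla h|\le1$ and $1/h+|\nabla^2h|\le(2/\delta)^S$.
\item[(ii)] For each integer $b\ge1$, a circuit of size at most $Sb^q$ takes $x\in2^{-b}\Z^d\cap[-1,1]^d$ and returns a number $\rho(x)\ge0$ with
\[
\delta(x)/S-2^{-b}\le\rho(x)\le\delta(x).
\]
If $x\in\Omega$, it also returns $h(x)$ up to an error $2^{-b}$.
\end{itemize}
\end{assum}

We put $\rho=0$ outside the cube. The assumption is analogous to the hypotheses on the distance function in \cite{GH,Bez}, and it does not involve $u$. After scaling $h$, it holds with $q=2$ and $S$ polynomial in $d$ for the cube with $h=\prod_i(1-x_i^2)$, as used in \cite{GN}, and for the ball with $h=1-|x|^2$.

Similarly, consider a convex polytope $\{l_1>0,\dots,l_k>0\}$ whose facets are given by affine functions with $|\nabla l_i|=1$. Then $\delta=\min_il_i$ in $\Omega$, and a multiple of $\prod_il_i$ is admissible with $q=2$ and $S$ polynomial in $d$ and $k$. Spherical shells are nonconvex examples.

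Throughout, we set
\[
\mu=\min\{\beta,2s\},\qquad D=d+1,\qquad Q=d+A+S+\frac1\beta+\frac1{s(1-s)}+\log M.
\]
\emph{The notation $X\lesssim Y$ means $X\le Q^pY$ for an exponent $p$ depending only on $q$.} In this section, $C$ denotes absolute constants.

\begin{theorem}\label{approx}
Let Assumption \ref{geo} hold, and let $f\in\mathcal B$ and $M\ge1$. There are $L\lesssim1$ and a network $\hat\phi\in\mathcal F_{L,M}$ with at most $M$ nonzero parameters such that
\[
\|\hat\phi he^{-y}-u\|_{\mathcal H}\lesssim|\Omega|^{1/2}\|f\|_{\mathcal B}\,M^{-\frac12-\frac\mu{12D}}.
\]
\end{theorem}

The proof occupies the rest of this section. By the homogeneity of $\sigma$ and a change of probability measure, $f$ equals $\E g$ times a factor at most $2\sqrt d\|f\|_{\mathcal B}$. Here $g=\pm\sigma(\omega\cdot x+\omega_0)$ is random, with $|\omega|+|\omega_0|=d^{-1/2}$. We may therefore assume that
\begin{equation}\label{normal}
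f=\E g,\qquad|g|\le1\text{ on }[-1,1]^d,\qquad g\text{ is $1$-Lipschitz}.
\end{equation}

It also suffices to treat $M\ge3$ and to allow $Q^{p_0}M$ nonzero parameters and width $Q^{p_0}M$, for some $p_0=p_0(q)$. Indeed, that statement can be applied with $\lfloor M/Q^{p_0}\rfloor$ in place of $M$. If this integer is less than $3$, then $M\lesssim1$, and $\hat\phi=0$ works by \eqref{rep} and \eqref{Tt}.

\subsection{From circuits to networks}
The following tool combines the folding maps of \cite{Tel} with the Lov\'asz extension \cite{Lov} of a Boolean function.

\begin{lemma}\label{compile}
Let a cube $\mathcal K\subset\R^D$ carry a uniform grid of spacing $\varepsilon\le1$ with $2^k$ points per side. Let $v\in C^2(\mathcal K)$ satisfy $|\nabla^2v|\le H$. Suppose that a circuit of size $N_0$ and depth $L_0$ evaluates $v$ at the grid points up to an error $\varepsilon^2$. Then some ReLU network $\hat\phi$ satisfies
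\[
|\hat\phi-v|+|\nabla(\hat\phi-v)|\le CD^2(1+H)\varepsilon\quad\text{a.e. in }\mathcal K.
\]
Its depth is at most $CL_0(Dk)^C$. Its width and its number of nonzero parameters are at most $CN_0L_0(Dk)^C$.
\end{lemma}

\begin{proof}
Rescale each coordinate to $z\in[0,2^k-1]$. The functions $e_l(z)={\rm dist}(z+\frac12,2^{l+2}\Z)$ satisfy $e_{k-1}=z+\frac12$ and $e_{l-1}=2^l-|e_l-2^l|$. The function
\[
\min\{1,\sigma(e_l(z)-2^l+\tfrac12)\},\qquad0\le l<k,
\]
is the piecewise linear interpolant of the $l$-th bit of the reflected Gray code. Consecutive integers have codes that differ in exactly one bit. We thus obtain a network $\mathcal K\to[0,1]^n$, $n=Dk$, which maps each grid cell affinely onto a $D$-dimensional face.

Decoding costs $O(n)$ gates, so the given circuit defines a function $F$ on $\{0,1\}^n$. For $a\in[0,1]^n$, let $a_{(1)}\le\dots\le a_{(n)}$ be the sorted coordinates. Put $a_{(0)}=0$, $a_{(n+1)}=1$ and $w_i=a_{(i+1)}-a_{(i)}$. The Lov\'asz extension is
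\[
\bar F(a)=\int_0^1F\big((1_{a_l>\theta})_l\big)\,\td\theta=\sum_{i=0}^nw_iF\big((1_{a_l>a_{(i)}})_l\big).
\]
Sorting takes $O(n^2)$ minima and maxima, and
\[
w_i1_{a_l>a_{(i)}}=\min\{w_i,\sigma(a_l-a_{(i)})\}.
\]
On bits multiplied by $w_i$, AND is the minimum and NOT is subtraction from $w_i$. Since $F$ is affine in the output bits, $n+1$ copies of the circuit compute $\bar F$ exactly by ReLU operations. Passing values through intermediate layers multiplies the size by at most a constant times the depth.

Let $\hat\phi$ be the composition of the two networks. On each cell it interpolates the circuit values linearly on $D!$ simplices, each of which has an edge in every coordinate direction. Thus $\partial_i\hat\phi$ is a difference quotient along an edge of the cell, and it differs from $\partial_iv$ by at most $2\varepsilon+\sqrt DH\varepsilon$. Integration from a vertex bounds $\hat\phi-v$.
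\end{proof}

\subsection{Local estimators for the heat semigroup}
We first simulate killed Brownian motion by a Gaussian version of the walk on spheres. The symbol $\dagger$ stands for a killed path.

\begin{lemma}\label{sim}
Let $b\lesssim1$ be a positive integer. There are $\varepsilon=2^{-b'}$ and $\mathcal G=2^{-b''}\Z^d\cap[-1,1]^d$, with $b\le b'\le b''\lesssim1$, such that the following holds for each $t\in[2^{-b},2^b]$. There is a random circuit $\mathcal G\to\mathcal G\cup\{\dagger\}$ of size $\lesssim1$ which, for any $\tilde x\in\mathcal G$ and $|x-\tilde x|\le\varepsilon$, can be coupled with Brownian motion from $x$ so that, with probability at least $1-2^{-b}$,
\begin{itemize}
\item its output at $\tilde x$ is $\dagger$ if $\tau\le t$;
\item its output at $\tilde x$ is within $|x-\tilde x|+\varepsilon/3$ of $B_t$ if $\tau>t$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $K$ be a power of two and put $N=\lceil64S^2KA^2b'(b+2)\rceil+1$. Round $t$ down to a multiple $\tilde t$ of $\varepsilon^2/K$. Draw independent standard Gaussian vectors $\xi_0,\dots,\xi_{N-1}$. Their coordinates, truncated at $\pm\sqrt K$ and rounded, are the random constants of the circuit.

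Start from $X_0=\tilde x$ and $t_0=0$. At step $k$, round $\rho(X_k)$ down to a multiple $\rho_k$ of $\varepsilon$, so that $\delta(X_k)/S-2\varepsilon\le\rho_k\le\delta(X_k)$. If $\rho_k<8\varepsilon$, return $\dagger$. Otherwise, if $t_k=\tilde t$, return $X_k$. In the remaining case set
\[
t_{k+1}=\min\{\tilde t,\ t_k+\rho_k^2/K\},\qquad X_{k+1}=X_k+\sqrt{2(t_{k+1}-t_k)}\,\xi_k,
\]
with total rounding error at most $\varepsilon/6N$ in $X_{k+1}$. If $N$ steps are made, return $\dagger$.

For the coupling, take $\xi_k=(B_{t_{k+1}}-B_{t_k})/\sqrt{2(t_{k+1}-t_k)}$ while the walk runs, and fresh Gaussians afterwards. These vectors have the required law because $t_{k+1}$ is determined at the stopping time $t_k$. Consider the event on which
\begin{itemize}
\item on each interval $I=[t_k,t_{k+1}]$, and on $I=[\tilde t,t]$, the path stays within $\sqrt{K|I|}/8$ of its initial position;
\item $\mathcal A_{b'}<16A^2b'(b+2)$.
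\end{itemize}
By \eqref{max} and \eqref{clock}, it fails with probability at most $2d(N+1)e^{-K/256d}+2^{-b-2}$.

On this event no Gaussian that is used is truncated, and $|X_k-B_{t_k}|\le|x-\tilde x|+\varepsilon/6\le2\varepsilon$. Consequently $\rho_k/2\le\delta(B)\le2S\rho_k$ on $[t_k,t_{k+1}]$. The path therefore survives every step, and each step except possibly the last adds at least $1/(4S^2K)$ to $\mathcal A_{b'}$. Hence fewer than $N$ steps are made. If the output is $X_k$, then $\delta(B_{\tilde t})\ge6\varepsilon$ and the path moves by at most $\varepsilon/8$ on $[\tilde t,t]$. So this output is correct.

If the output is $\dagger$, then $\delta(B_{t_k})\le12S\varepsilon$ at a stopping time $t_k\le t$. By \eqref{holder}, the probability that this happens and $\tau>t+\varepsilon$ is at most $(12AS\sqrt\varepsilon)^\beta$. Moreover, $\|P_{t/2}\|_{L^2\to L^\infty}\le(4\pi t)^{-d/4}$, so the spectral theorem gives
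\[
\PP_x(t<\tau\le t+\varepsilon)=P_{t/2}(P_{t/2}-P_{t/2+\varepsilon})1(x)\le2\varepsilon t^{-1-d/4}.
\]
Choose $b'\lesssim1$ so that these two bounds sum to at most $2^{-b-2}$. Since $N$ grows linearly in $K$, we can then choose $K\lesssim1$ with $2d(N+1)e^{-K/256d}\le2^{-b-2}$. Finally choose $b''\lesssim1$ to meet the rounding tolerance. The circuit makes $N\lesssim1$ steps on numbers with $\lesssim1$ bits.
\end{proof}

Now put
\[
t_-=M^{-2/s},\qquad t_+=\log M,\qquad r_j=2^{-j}.
\]
Let $J$ be the least integer with $2r_J\le\sqrt{t_-}\,M^{-2/\beta}$, and let $\eta=r_J^2M^{-2}$. Then $J+\log(1/\eta)\lesssim1$.

The next lemma is the central estimate. A plain average of $m$ paths would have variance of order $m^{-1}P_t1$. Close to the boundary, \eqref{var} replaces $m^{-1}$ by $m^{-2}$ at a comparable cost.

\begin{lemma}\label{local}
There is a power of two $\Lambda\lesssim1$ with the following property. Let $r=r_j$ with $0\le j\le J$, let $4r^2\le t\le t_+$ and $1\le m\le M$, and fix a dyadic grid in $[-1,1]^d$ with $\lesssim1$ bits. A random circuit of size $\lesssim m$ and depth $\lesssim1$ maps each grid point $c$ to a pair $(Y_c,Z_c)\in\R^d\times\R$ with $|Y_c|\le r$ and $|Z_c|\le1$. The functions
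\[
V_c(x)=Z_c\,\kappa(x-c,Y_c),\qquad\kappa(v,Y)=\exp\Big(\frac{\Lambda(2Y\cdot v-|v|^2)}{4r^2}\Big),
\]
satisfy, whenever $\delta(x)\ge2r$ and $|x-c|\le r/\Lambda$,
\begin{align}
|\nabla^iV_c(x)|&\lesssim r^{-i}|Z_c|,&&i=0,1,2,\label{smooth}\\
|\nabla^i(\E V_c-P_tf)(x)|&\lesssim\eta,&&i=0,1,\label{bias}\\
\E Z_c^2&\lesssim\big((r/\sqrt t)^\beta+m^{-2}\big)P_t1(x)+\eta&&\text{if }\delta(x)\le10Sr.\label{var}
\end{align}
\end{lemma}

\begin{proof}
For $|Y|\le r$ and $|v|\le r/\Lambda$, the exponent in $\kappa$ lies in $[-1,1]$. Differentiation gives \eqref{smooth}. We prove the other two bounds for exact Brownian paths first.

\emph{Step 1: the estimator.} Put $t_0=r^2/\Lambda$ and $t_1=r\sqrt t$, so that $2r^2\le t_1\le t/2$. Let $\bar d$ be the power of two in $[d,2d)$. Let $Y(z)$ be $z-c$ with each coordinate truncated to $[-r/\bar d,r/\bar d]$.

Run $m$ independent paths from $c$ until time $t_1$, and let $N$ of them survive. If $N=0$, set $(Y_c,Z_c)=(0,0)$. Otherwise let $B$ be the survivor of least index. From $B_{t_1}$ run $m$ new independent paths for time $t-t_1$. With an independent $g$ as in \eqref{normal}, put
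\[
Y_c=Y(B_{t_0}),\qquad Z_c=\frac N{m^2}\sum_{\text{surviving new paths}}g(\text{endpoint}).
\]
Given the set of survivors, $B$ has the law of Brownian motion conditioned on $\tau>t_1$. Also $\E N/m=P_{t_1}1(c)$. Writing $G_t^\Omega$ for the kernel of $P_t$, we obtain
\begin{equation}\label{mean}
\E V_c(x)=\int_\Omega G_{t_0}^\Omega(c,z)\,\kappa(x-c,Y(z))\,P_{t-t_0}f(z)\,\td z.
\end{equation}

\emph{Step 2: the bias.} Let $G_t(v)=(4\pi t)^{-d/2}e^{-|v|^2/4t}$. For $\Lambda\ge128d^3$,
\[
E_\Lambda:=\sup_{t'\le t_0,\ |v|\ge r/4d}\big(G_{t'}(v)+|\nabla G_{t'}(v)|\big)\le2(\Lambda/r^2)^{\frac{d+1}2}e^{-\Lambda/128d^2}.
\]
Hunt's formula and the symmetry of the kernel \cite[Chapter 2]{CZ} give
\[
G_{t_0}^\Omega(x,z)=G_{t_0}(x-z)-\E_z[G_{t_0-\tau}(x-B_\tau);\tau<t_0].
\]
The last term and its $x$-gradient are bounded by $E_\Lambda$ wherever $\delta\ge r$, in particular at $x$ and at $c$.

If $Y(z)=z-c$, then $G_{t_0}(c-z)\kappa(x-c,Y(z))=G_{t_0}(x-z)$ identically in $x$. Otherwise $|z-c|\ge r/2d$ and $|z-x|\ge r/4d$, so both Gaussians and their gradients are bounded by $E_\Lambda$. In either case the kernel in \eqref{mean} differs from $G_{t_0}^\Omega(x,z)$ by at most $C\Lambda E_\Lambda/r$, and so does its $x$-gradient.

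Choose $\Lambda\lesssim1$ so that $C2^d\Lambda E_\Lambda/r\le\eta$ for all $r\in[r_J,1]$, and so that $2de^{-\Lambda/4d}\le\eta$. Integration over $\Omega$ proves \eqref{bias}. The same kernel comparison with $f=1$ and $\kappa\ge e^{-1}$ yields
\begin{equation}\label{harnack}
P_t1(c)\le e\,(P_t1(x)+\eta).
\end{equation}

\emph{Step 3: the second moment.} Put $F_0=P_{t_1}1(c)$ and $F=P_{t-t_1}1$. The numbers of survivors in the two stages are binomial, the second conditionally on $B_{t_1}$. Since $|g|\le1$,
\[
\E Z_c^2\le(F_0+m^{-1})\,P_{t_1}\big[F(F+m^{-1})\big](c).
\]
Let $a=(r/\sqrt t)^{\beta/2}$. As $\delta(c)\lesssim r$, \eqref{holder} gives $F_0\lesssim(r/\sqrt{t_1})^\beta=a$. If $|z-c|\le\sqrt{\Lambda t_1}$, then $\delta(z)\lesssim\sqrt{t_1}$, and hence $F(z)\lesssim(t_1/t)^{\beta/2}=a$. The remaining $z$ have probability at most $\eta$ by \eqref{max}. Since $P_{t_1}F=P_t1$,
\[
\E Z_c^2\lesssim(a+m^{-1})^2P_t1(c)+\eta.
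\]
Together with \eqref{harnack}, this proves \eqref{var}.

\emph{Step 4: the circuit.} Replace the $3m$ path segments, of durations $t_0$, $t_1-t_0$ and $t-t_1$, by independent circuits from Lemma \ref{sim}. Couple them successively, each conditionally on the earlier segments. Outside an event of probability $3m2^{-b}$, the same paths survive and all position errors are at most $\varepsilon\le2^{-b}$.

Evaluate $Z_c$ to accuracy $2^{-b}$ and truncate it to $[-1,1]$. The function $g$ is $1$-Lipschitz, and $\kappa$ and $\nabla_v\kappa$ have Lipschitz constants $\lesssim r^{-2}$ in $Y$. Thus the left sides of \eqref{bias} and \eqref{var} change by $\lesssim m2^{-b}r^{-2}$, which is $\lesssim\eta$ for a suitable $b\lesssim1$. The paths run in parallel. Counting, selection and summation use binary trees, so the size and depth are as stated.
\end{proof}

\subsection{Proof of Theorem \ref{approx}}
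\emph{Step 1: partitions of unity.} Let $n\in\{d,D\}$, let $\nu$ be the power of two in $(n,2n]$, and let the mesh size $\ell$ be a power of two. Take as centres the points of the $\nu$ lattices
\[
\ell\big(\Z^n+\tfrac i\nu(1,\dots,1)\big),\qquad0\le i<\nu.
\]
Let $\vartheta:\R\to[0,1]$ be a $C^2$ piecewise polynomial, supported in $[-\frac12,\frac12]$ and equal to $1$ on $[-\frac12+\frac1{2\nu},\frac12-\frac1{2\nu}]$, with $|\vartheta^{(i)}|\le C\nu^i$ for $i\le2$. Attach to the centre $c$ the bump $\prod_l\vartheta((z_l-c_l)/\ell)$.

Each coordinate of a given point misses the plateau of $\vartheta$ for at most one lattice. Since $\nu>n$, the sum of all bumps lies in $[1,\nu]$. Dividing by this sum gives a $C^2$ partition of unity $\{\psi_c\}$ with $|\nabla^i\psi_c|\lesssim\ell^{-i}$ for $i\le2$. At each point at most $\nu$ centres are active. They lie within distance $\sqrt n\,\ell/2$ and are found by rounding.

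For $0\le j\le J$, use the partition of $\R^d$ with mesh $r_j/\bar d$ to define
\[
\chi_j=\sum_{c:\ \rho(c)\ge3r_j}\psi_c .
\]
Here $\rho$ is computed at a fixed precision of $\lesssim1$ bits that resolves all these centres. Then $\chi_j=0$ where $\delta\le2r_j$, and $\chi_j=1$ where $\delta\ge5Sr_j$. Also $|\nabla^i\chi_j|\lesssim r_j^{-i}$ for $i\le2$.

\emph{Step 2: a global estimator of $P_tf$.} Fix $t\in[t_-,t_+]$ and let $m=\lceil M^{\mu/6D}\rceil$. Let $j_0\le J$ be the least $j\ge0$ with $4r_j^2\le t$; then $t/r_{j_0}^2\lesssim1$. Put $\theta_{j_0}=\chi_{j_0}$, and $\theta_j=\chi_j-\chi_{j-1}$ for $j_0<j\le J$. Using Lemma \ref{local} with $r=r_j$ and the partition with mesh $r_j/(\Lambda\bar d)$, set
\[
W_j=\theta_j\sum_c\psi_cV_c.
\]
By \eqref{smooth}, $|\nabla^iW_j(x)|\lesssim r_j^{-i}\sum_{c\text{ active at }x}|Z_c|$ for $i\le2$. We claim that
\begin{gather}
\E\|W_j\|_t^2\lesssim\big((r_j/\sqrt t)^\beta+m^{-2}\big)|\Omega|,\label{Wvar}\\
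\Big\|\sum_j\E W_j-P_tf\Big\|_t\lesssim M^{-1}|\Omega|^{1/2}.\label{Wbias}
\end{gather}

For $j=j_0$, \eqref{Wvar} follows from $|Z_c|\le1$ and $t/r_{j_0}^2\lesssim1$. For $j>j_0$, the function $W_j$ is supported in $\{2r_j\le\delta\le10Sr_j\}$. Multiply \eqref{var} by $t/r_j^2$ and integrate over this set. The bound \eqref{layer} cancels the factor $t/r_j^2$, and $t\eta/r_j^2\lesssim m^{-2}$. This proves \eqref{Wvar}.

By \eqref{bias}, $\sum_j\E W_j$ is within $\lesssim\eta/r_J$ of $\chi_JP_tf$ in $C^1$. It remains to estimate $\chi w$, where $w=P_tf$ and $\chi=1-\chi_J$. On the support of $\chi$ in $\Omega$ we have $\delta\le5Sr_J$, so \eqref{holder} gives $|w|\le P_t1\lesssim M^{-2}$. Integrating by parts, and using $\|\Delta w\|\le|\Omega|^{1/2}/t$ and \eqref{layer}, we find
\begin{align*}
\|\nabla(\chi w)\|^2&=\|w\nabla\chi\|^2-(\Delta w,\chi^2w)\\
&\lesssim M^{-2}\Big(r_J^{-2}\int_{\Omega\cap\{\delta\le5Sr_J\}}P_t1+\frac{|\Omega|}t\Big)\lesssim\frac{|\Omega|}{M^2t}.
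\end{align*}
This proves \eqref{Wbias}.

\emph{Step 3: an estimator of $u$.} Let $R=\lceil3t_+\rceil$. Let $\zeta(y)$ be an even $C^2$ piecewise polynomial cutoff, equal to $1$ on $[-R,R]$ and to $0$ outside $[-R-1,R+1]$, with $\|\zeta\|_{C^2}\le C$. By the Poincar\'e inequality in $x$, multiplication by $\zeta$ has norm at most $C$ on $\mathcal H$.

Draw $t\in[t_-,t_+]$ with density proportional to $1/t$, and then draw the circuits of Step 2. Their laws depend on $t$ only through finitely many rounded numbers. Define the random $C^2$ function on $\R^D$
\[
\Phi=\frac{\log(t_+/t_-)}{\Gamma(s)}\,\zeta\sum_{j=j_0}^JT_tW_j.
\]
By \eqref{Tt}, the times outside $[t_-,t_+]$ contribute $\lesssim M^{-1}|\Omega|^{1/2}$ to \eqref{rep} in $\mathcal H$. The cutoff causes an error of the same size, since $e^{-y^2/2t}\le M^{-2}e^{-y^2/4t}$ for $y\ge R$ and $t\le t_+$. Hence \eqref{Wbias} gives
\begin{equation}\label{Phibias}
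\|\E\Phi-u\|_{\mathcal H}\lesssim M^{-1}|\Omega|^{1/2}.
\end{equation}

\emph{Step 4: variance reduction.} Let $r_*=6DM^{-1/3D}$. Write $\Phi=\Phi'+\Phi''$, where $\Phi'$ contains the terms with $r_j\ge r_*$. Since $r_j\le\sqrt t\lesssim1$ and $\mu=\min\{\beta,2s\}$,
\[
t^s(r_j/\sqrt t)^\beta\le t^{s-\mu/2}r_j^\mu\lesssim r_j^\mu.
\]
So \eqref{Tt} and \eqref{Wvar} imply
\begin{equation}\label{fine}
\E\|\Phi''\|_{\mathcal H}^2\lesssim(r_*^\mu+m^{-2})|\Omega|\lesssim m^{-2}|\Omega|.
\end{equation}

If $r_*>1$, then $\Phi'=0$ and we set $\Pi=0$. Otherwise $|\nabla^2\Phi'|\lesssim r_*^{-2}$, because every term of $\Phi'$ has $\sqrt t\ge r_j\ge r_*$. Let $\ell$ be the power of two in $[3M^{-1/D},6M^{-1/D})$, so that $D\ell\le r_*$. With the partition of $\R^D$ of mesh $\ell$, define the linear operator
\[
\Pi v(z)=\sum_c\psi_c(z)\big(v(c)+\nabla v(c)\cdot(z-c)\big).
\]
Taylor's theorem gives $|\nabla(\Phi'-\Pi\Phi')|\lesssim\ell r_*^{-2}\lesssim m^{-1}$. Both $\Phi'$ and $\Pi\Phi'$ are supported in $\{\delta\ge r_*\}\times[-R-2,R+2]$, and $\int_0^{R+2}y^\alpha\td y\lesssim1$. With \eqref{fine}, we conclude in both cases that
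\[
\E\|\Phi-\Pi\Phi'\|_{\mathcal H}^2\lesssim m^{-2}|\Omega|.
\]

Take $n=\lceil M/m\rceil$ independent copies $\Phi_i$ and put
\[
\Psi=\frac1n\sum_{i=1}^n\Phi_i+\Pi\Big(\E\Phi'-\frac1n\sum_{i=1}^n\Phi_i'\Big).
\]
Then $\Psi-\E\Phi$ is the average of $n$ independent centred copies of $\Phi-\Pi\Phi'$ in the Hilbert space $\mathcal H$. Its mean square norm is therefore $\lesssim|\Omega|/(nm^2)\le|\Omega|/(Mm)$. By \eqref{Phibias} we can fix a realization with
\begin{equation}\label{Psi}
\|\Psi-u\|_{\mathcal H}\lesssim|\Omega|^{1/2}(Mm)^{-1/2}\le|\Omega|^{1/2}M^{-\frac12-\frac\mu{12D}}.
\end{equation}

\emph{Step 5: the network.} The function $\Psi$ is now deterministic and is supported in $\{\delta\ge r_J\}\times[-R-2,R+2]$. By Assumption \ref{geo}(i), the function $v=\Psi e^y/h$, extended by zero, belongs to $C^2(\R^D)$ and satisfies $\log(1+\|v\|_{C^2})\lesssim1$.

For any $b\lesssim1$, a circuit of size $\lesssim M$ and depth $\lesssim1$ evaluates $v$ up to an error $2^{-2b}$ on the grid of spacing $2^{-b}$, in a cube of side $\lesssim1$ containing the support. It has three parts.
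\begin{itemize}
\item Each $\Phi_i$ requires $\lesssim1$ calls of $\rho$ and of circuits from Lemma \ref{local}, one for each scale and active centre. It also requires $\lesssim1$ elementary operations. These run in parallel over $i$, with total size $\lesssim nm\le2M$, and are summed along a binary tree.
\item The correction term has nonzero coefficients at no more than $\nu(R+1)(3/\ell)^D\lesssim M$ centres. The coefficients are stored as constants. Those of an active centre are retrieved by comparing it with all stored centres in parallel.
\item Compute $\rho(x)$ at a precision finer than $r_J/2S$. If $\rho(x)<r_J/2S$, then $\delta(x)<r_J$ and the circuit returns $0$. Otherwise $\log(1/h(x))\lesssim1$, so $\lesssim1$ bits suffice to multiply by $e^y/h(x)$.
\end{itemize}

Apply Lemma \ref{compile} with $\varepsilon=2^{-b}$ and a sufficiently large $b\lesssim1$. Precompose the network with $y\mapsto\min\{y,R+2\}$, which leaves $v$ unchanged. We obtain $\hat\phi$ of depth $\lesssim1$, with width and number of nonzero parameters $\lesssim M$, such that
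\[
|\hat\phi-v|+|\nabla(\hat\phi-v)|\le M^{-1}\quad\text{a.e. in }\mathcal D.
\]
Since $|h|,|\nabla h|\le1$, it follows that $\|\hat\phi he^{-y}-\Psi\|_{\mathcal H}\lesssim M^{-1}|\Omega|^{1/2}$. Together with \eqref{Psi}, this proves Theorem \ref{approx}. \hfill$\square$

\section{Ritz Method and Error Estimation}
\subsection{Error estimation}
The Ritz method minimizes $\mathcal I$ over $\mathcal N_{L,M,h}\subset\mathcal H$. The infimum need not be attained, so we allow an optimization gap.

\begin{theorem}\label{main}
Let $0<s<1$, let $\Omega\subset(-1,1)^d$ be a Lipschitz domain with constants $A,\beta$ as in \eqref{holder}, and let Assumption \ref{geo} hold. There is $p$, depending only on $q$, with the following property. Let $f\in\mathcal B$, $M\ge1$ and $L\ge Q^p$. If $\hat u\in\mathcal N_{L,M,h}$ satisfies $\mathcal I[\hat u]\le\inf_{\mathcal N_{L,M,h}}\mathcal I+\varepsilon_{\rm opt}$, then
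\[
\|\hat u(\cdot,0)-U\|_{\mathbb H^s}\le Q^p|\Omega|^{1/2}\|f\|_{\mathcal B}\,M^{-\frac12-\frac{\min\{\beta,2s\}}{12(d+1)}}+\sqrt{2\varepsilon_{\rm opt}/d_s}.
\]
The same bound holds for minimization over the networks of depth at most $Q^p$ with at most $M$ nonzero weights and biases.
\end{theorem}

\begin{proof}
For large $p$, both classes contain the function $w=\hat\phi he^{-y}$ of Theorem \ref{approx}. By \eqref{energy},
\[
d_s\|\hat u(\cdot,0)-U\|_{\mathbb H^s}^2\le\|\hat u-u\|_{\mathcal H}^2\le\|w-u\|_{\mathcal H}^2+2\varepsilon_{\rm opt}.
\]
Since $1/d_s\le2/s\lesssim1$, Theorem \ref{approx} completes the proof.
\end{proof}

For fixed $\Omega$, $h$ and $s$, the logarithms can be absorbed, and the first term is $O(M^{-1/2-\mu/13D})$. For cubes, balls and convex polytopes with polynomially many facets, $p$ is an absolute constant, $\mu=\min\{1,2s\}$, and $Q$ is polynomial in $d$. The volume factor $|\Omega|^{1/2}$ is also present in the constant of \cite{GN}.

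\subsection{Limits of the two-layer theory}
From now on, constants may depend on $\Omega$, $d$ and $s$. We first show that \eqref{hyp} does not follow from any regularity of the data.

\begin{proposition}\label{vac}
If $s<1/2$, $f\in L^2(\Omega)$ and \eqref{hyp} holds, then $f=0$.
\end{proposition}

\begin{proof}
Barron functions are Lipschitz, so $\|\nabla u(\cdot,y)\|$ is essentially bounded for $0<y<1$. Test the weak form of \eqref{ext} with $\psi(x)\sigma(1-y/\varepsilon)$, where $\psi\in C_c^\infty(\Omega)$. This gives
\[
d_s|(f,\psi)|\le C_{u,\psi}\,\varepsilon^{-1}\int_0^\varepsilon y^\alpha\,\td y.
\]
The right side tends to $0$ with $\varepsilon$, because $\alpha>0$.
\end{proof}

Theorem \ref{main} uses more layers than the theorem of \cite{GN}, and the next result shows that it is false with two. The underlying difficulty of approximating radial functions by ridge functions is known from \cite{KLM,ES}.

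\begin{theorem}\label{shallow}
Let $d\ge2$ and $0<s<1$. Let $\Omega$ be the unit ball, $h=1-|x|^2$ and $f=1$. Then
\[
e_M:=\inf_{\hat u\in\mathcal N_{2,M,h}}\|\hat u(\cdot,0)-U\|
\]
is not $O(M^{-\gamma})$ for any $\gamma>7/(d-1)$. In particular, for $d\ge16$ the two-layer $\mathbb H^s$ error is not $O(M^{-1/2})$.
\end{theorem}

\begin{proof}
The trace of $\hat u$ is $h\varphi$, where $\varphi=\sum_{i=1}^Ma_i\sigma(\omega_i\cdot x+c_i)$. For $k\ge1$, let $n_k\ge k^{d-1}/(d-1)!$ be the dimension of the space of homogeneous polynomials of degree $k$. Take $M=\lfloor n_k/2\rfloor$. Choose a basis $Y_1,\dots,Y_{n_k}$, orthonormal for normalized surface measure, whose first $n_k-M$ members vanish at every $\omega_i$. Rotation invariance gives $\sum_lY_l(\xi)^2=n_k|\xi|^{2k}$. Thus
\[
F(\xi)=\frac1{n_k}\sum_{l\le n_k-M}Y_l(\xi)^2
\]
satisfies $0\le F\le|\xi|^{2k}$ and has spherical mean $\theta\ge1/2$. Also $F(\nabla)\varphi=0$ in the sense of distributions.

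The function $v=U/h$ is radial. For radial $\psi\in C_c^\infty(\Omega)$, averaging over rotations gives
\[
\theta\,(v,\Delta^k\psi)=(v,F(\nabla)\psi)=\big(U-h\varphi,\ h^{-1}F(\nabla)\psi\big).
\]
Now use $h\ge\delta$, Hardy's inequality $\|w/\delta\|\le2\|\nabla w\|$ on convex domains, and Plancherel's theorem. Taking the infimum over $\varphi$, we obtain
\begin{equation}\label{dual}
|(v,\Delta^k\psi)|\le4e_M\|\nabla\Delta^k\psi\|.
\end{equation}

Let $I=(\frac12,1)$, and let $g\in C_c^\infty(I)$ be orthogonal to the polynomials of degree less than $2k$. Then $|x|^{1-d}g(|x|)=\Delta^k\psi$ for a radial $\psi\in C_c^\infty(\Omega)$. To see this, take the Newtonian potential $k$ times. At each stage the vanishing moments give mean zero, so the potential is compactly supported in $\Omega$ by Newton's theorem.

Regarding $v$ as a function of the radius, \eqref{dual} becomes $|\int_Ivg|\le Ce_M\|g'\|_{L^2(I)}$. By the Hahn--Banach theorem, $v$ is the sum of a polynomial of degree less than $2k$ and the derivative of a function with $L^2(I)$ norm at most $Ce_M$. So a fixed primitive $V$ of $v$ lies within $Ce_M$ of a polynomial $R_k$ of degree at most $2k$ in $L^2(I)$.

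Suppose that $e_M=O(M^{-\gamma})$ with $\gamma(d-1)>7$. The Markov and Nikolskii inequalities give $\|R\|_{C^3(\bar I)}\le Ck^7\|R\|_{L^2(I)}$ for polynomials $R$ of degree at most $4k$. Hence $\sum_i(R_{2^{i+1}}-R_{2^i})$ converges in $C^3(\bar I)$. It follows that $v\in C^2(\bar I)$, so $\Delta U$ is bounded near $\partial\Omega$.

On the other hand, let $0\le\psi\in C_c^\infty(\Omega)$. The semigroup formula for $(-\Delta)^{1-s}$ gives
\[
(U,-\Delta\psi)=(1,(-\Delta)^{1-s}\psi)=\frac{1-s}{\Gamma(s)}\int_0^\infty t^{s-2}(1-P_t1,\psi)\,\td t.
\]
By \eqref{holder}, $P_t1\le1/2$ for $t\ge4\delta^2$. Therefore $-\Delta U\ge c\,\delta^{2s-2}$ with $c>0$, a contradiction.
\end{proof}

\subsection{The order of the gain}
A standard entropy argument shows that the second assertion of Theorem \ref{main} allows no dimension-independent exponent larger than $1/2$.

\begin{proposition}\label{entropy}
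Fix $\Omega$, $h>0$, $s$ and $p$. Consider the networks of depth $O((\log M)^p)$ with at most $M$ nonzero weights and biases. If the associated traces approximate $U$ in $L^2(\Omega)$ with error $O(M^{-\gamma})$, uniformly over $\|f\|_{\mathcal B}\le1$, then $\gamma\le1/2+5/d$.
\end{proposition}

\begin{proof}
Place $k^d$ disjoint translates of a smooth bump $\psi(kx)$ in a fixed cube inside $\Omega$, with coefficients $\pm ck^{-d/2-3}$. These sums are bounded in $H^{d/2+3}(\R^d)$, so $\int(1+|\xi|)^2|\hat f(\xi)|\,\td\xi$ is bounded. This integral controls the Barron norm on $\Omega$ \cite{KB}. Thus $\|f\|_{\mathcal B}\le1$ for small $c$.

For large $k$, the Varshamov--Gilbert bound gives $2^{k^d/8}$ sign patterns that differ pairwise in at least $k^d/8$ places. The difference $g$ of two such data satisfies
\[
\|g\|^2\le\|(-\Delta)^{-1}g\|\,\|\Delta g\|\le Ck^2\|(-\Delta)^{-s}g\|\,\|g\|.
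\]
The corresponding solutions are therefore separated by $c'k^{-d/2-5}$ in $L^2(\Omega)$. They are uniformly bounded by \eqref{rep}. For $M=\lceil Ck^{(d/2+5)/\gamma}\rceil$, their approximations, truncated at this uniform bound, remain separated by a third of that distance.

There are $e^{O(M\log M)}$ sparsity patterns. For each, the pseudo-dimension is $V=O(M(\log M)^{p+1})$ \cite{BHLM}, and it is not increased by multiplication by $h$ or by truncation. A uniformly bounded class of pseudo-dimension $V$ has at most $(C/\varepsilon)^{CV}$ elements that are $\varepsilon$-separated in $L^2$ \cite{Hau}. Hence $k^d\le CM(\log M)^{p+2}$. Letting $k\to\infty$ gives the claim.
\end{proof}

\section{Conclusion}
We have bounded the deep Ritz error for the spectral fractional Laplacian in terms of the data alone. With polylogarithmic depth, the rate is faster than $M^{-1/2}$ for every $s\in(0,1)$, and the constant is polynomial in the dimension and the geometric parameters. Two layers do not suffice for this, even for a constant right-hand side on a ball.

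We have not optimized the exponent $p$ or the factor $1/12$, and we do not know whether some fixed depth greater than two would suffice. As in \cite{GN}, the estimate concerns the exact energy functional. Errors from quadrature and training enter only through $\varepsilon_{\rm opt}$ and are not estimated here.

\begin{thebibliography}{99}
\bibitem{Bar} A. R. Barron, Universal approximation bounds for superpositions of a sigmoidal function, IEEE Trans. Inform. Theory, 39 (1993).
\bibitem{BHLM} P. L. Bartlett, N. Harvey, C. Liaw and A. Mehrabian, Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks, J. Mach. Learn. Res., 20 (2019).
\bibitem{Bez} L. Beznea, I. C\^impean, O. Lupa\c{s}cu-Stamate, I. Popescu and A. Zarnescu, From Monte Carlo to neural networks approximations of boundary value problems, arXiv:2209.01432.
\bibitem{CS} L. Caffarelli and L. Silvestre, An extension problem related to the fractional Laplacian, Comm. Partial Differential Equations, 32 (2007).
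\bibitem{CH} Z. Chen and L. Huang, Barron space representations for elliptic PDEs with homogeneous boundary conditions, arXiv:2508.07559.
\bibitem{Choi} J.-H. Choi, H. Lim, J. Seo, Y.-J. Sim and C. Song, Fractional parabolic partial differential equations in anisotropic spectral Barron spaces: regularity and neural approximation, arXiv:2607.27781.
\bibitem{CZ} K. L. Chung and Z. Zhao, From Brownian Motion to Schr\"odinger's Equation, Springer, 1995.
\bibitem{ES} R. Eldan and O. Shamir, The power of depth for feedforward neural networks, COLT, 2016.
\bibitem{Gly} P. W. Glynn, Likelihood ratio gradient estimation for stochastic systems, Comm. ACM, 33 (1990).
\bibitem{GH} P. Grohs and L. Herrmann, Deep neural network approximation for high-dimensional elliptic PDEs with boundary conditions, arXiv:2007.05384.
\bibitem{GN} Y. Gu and M. K. Ng, Deep Ritz method for the spectral fractional Laplacian equation using the Caffarelli--Silvestre extension, arXiv:2108.11592.
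\bibitem{Hau} D. Haussler, Decision theoretic generalizations of the PAC model for neural net and other learning applications, Inform. and Comput., 100 (1992).
\bibitem{HS} S. Heinrich and E. Sindambiwe, Monte Carlo complexity of parametric integration, J. Complexity, 15 (1999).
\bibitem{KH} H. Kahn and T. E. Harris, Estimation of particle transmission by random sampling, Nat. Bur. Standards Appl. Math. Ser., 12 (1951).
\bibitem{KK} K. Kleinberg and T. Kruse, Walk-on-spheres Monte Carlo and deep neural network approximations of elliptic PDEs with drift and killing, arXiv:2608.09494.
\bibitem{KB} J. M. Klusowski and A. R. Barron, Approximation by combinations of ReLU and squared ReLU ridge functions with $\ell^1$ and $\ell^0$ controls, IEEE Trans. Inform. Theory, 64 (2018).
\bibitem{KLM} V. N. Konovalov, D. Leviatan and V. E. Maiorov, Approximation by polynomials and ridge functions of classes of $s$-monotone radial functions, J. Approx. Theory, 152 (2008).
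\bibitem{Lov} L. Lov\'asz, Submodular functions and convexity, in Mathematical Programming: The State of the Art, Springer, 1983.
\bibitem{LLW} Y. Lu, J. Lu and M. Wang, A priori generalization analysis of the deep Ritz method for solving high dimensional elliptic partial differential equations, COLT, 2021.
\bibitem{Mak} Y. Makovoz, Random approximants and neural networks, J. Approx. Theory, 85 (1996).
\bibitem{MP} P. M\"orters and Y. Peres, Brownian Motion, Cambridge University Press, 2010.
\bibitem{Mul} M. E. Muller, Some continuous Monte Carlo methods for the Dirichlet problem, Ann. Math. Statist., 27 (1956).
\bibitem{NOS} R. H. Nochetto, E. Ot\'arola and A. J. Salgado, A PDE approach to fractional diffusion in general domains: a priori error analysis, Found. Comput. Math., 15 (2015).
\bibitem{ST} P. R. Stinga and J. L. Torrea, Extension problem and Harnack's inequality for some fractional operators, Comm. Partial Differential Equations, 35 (2010).
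\bibitem{Tel} M. Telgarsky, Benefits of depth in neural networks, COLT, 2016.
\bibitem{Val} N. Valenzuela, A new approach for the fractional Laplacian via deep neural networks, arXiv:2205.05229.
\bibitem{Woj} S. Wojtowytsch, Elliptic regularity theory in Barron spaces and applications to the deep Ritz method, arXiv:2607.25100.
\end{thebibliography}
\end{document}
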